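# A Volume Proof of Homotopy Convergence for Constrained Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Ogunleye, Yao, Zhang and Bui (2026): from almost every initial point, a homotopy path leads to the Karush–Kuhn–Tucker (KKT) set of a constrained multiobjective problem. The weights and the inequality multipliers can be eliminated in closed form. The paths then become trajectories of a single flow, and a volume estimate shows that almost none is trapped. This replaces Sard's theorem, the preimage theorem, the classification of one-dimensional manifolds and the analysis of boundary cases. It also applies to data that are only twice continuously differentiable.

When the equality constraints are nonlinear, the printed theorem needs one correction: the initial equality multiplier must enter the homotopy. We give an example in which the statement is false without it.

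## 1 Constrained Multiobjective Optimization and Its KKT System

Multiobjective optimization concerns decisions that are judged by several criteria at once. Write $\mathbb R^n_+$ and $\mathbb R^n_{++}$ for the nonnegative and positive orthants, and read vector inequalities componentwise. Given $C^2$ maps $f,g,h$ from $\mathbb R^n$ to $\mathbb R^p,\mathbb R^m,\mathbb R^s$, consider

$$\min f(x)\quad\text{subject to}\quad g(x)\le0,\quad h(x)=0. \tag{1}$$

Put

$$\Omega=\{g\le0,\ h=0\},\qquad \Omega^0=\{g<0,\ h=0\},\qquad I(x)=\{i:g_i(x)=0\},$$

and let $W^{++}$ consist of the $w\in\mathbb R^p_{++}$ with $\sum_iw_i=1$. Jacobian matrices are written $J_f,J_g,J_h$, and $U=\operatorname{diag}(u)$.

**Definition 1.** A point $x\in\Omega$ is a *KKT point* of (1) if, for some $w\in\mathbb R^p_+$, $u\in\mathbb R^m_+$ and $v\in\mathbb R^s$,

$$J_f(x)^Tw+J_g(x)^Tu+J_h(x)^Tv=0,\qquad Ug(x)=0,\qquad h(x)=0,\qquad \sum_iw_i=1. \tag{2}$$

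Homotopy methods that succeed from almost every start go back to Kellogg et al. (1976) and Chow et al. (1978). Lin et al. (1997) developed a combined homotopy for convex programs. Multiobjective versions were given by Lin et al. (2003), Song and Yao (2008), Zhao et al. (2012) and Ogunleye et al. (2026). We refer to the last paper as OYZB.

The standard convergence proof, which OYZB follow, has three stages. First, the parametric Sard theorem and the preimage theorem make the zero set a one-dimensional manifold. Next, the weights and multipliers are bounded case by case. Finally, the classification of one-dimensional manifolds lists the ways in which the path could end, and the unwanted endings are excluded in turn.

Our proof uses different classical ideas. The elimination of $u$ is that of the logarithmic barrier method (Fiacco and McCormick 1968). The vector field is the "basic differential equation" of Garcia and Zangwill (1981). The volume argument is the one behind Poincaré's recurrence theorem, and it can also be read as a case of the coarea formula. Milnor (1978) and Kannai (1981) used volume and divergence to prove Brouwer's theorem, and Alberti et al. (2013) studied generic level sets of maps too rough for Sard's theorem. The use of the constraint assumptions in Lemma 3 condenses Lemma 7 of OYZB.

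The contributions are the following.

1. **A shorter proof.** Theorem 1 of OYZB is derived from an algebraic elimination, one subsequence argument and one volume estimate. Only standard facts about integration and ordinary differential equations are used.
2. **The stated smoothness.** OYZB assume $C^2$ data, so their homotopy is only $C^1$. The Sard theorem they quote needs a $C^2$ homotopy, and its smoothness hypothesis cannot in general be dropped (Whitney 1935). For $C^2$ data we obtain an injective $C^1$ path. For $C^3$ data, where their method applies, the path is an embedded curve with nonzero velocity.
3. **A necessary correction.** The theorem of OYZB lets the initial multiplier $v^0$ range over $\mathbb R^s$, but their homotopy is defined with $v^0=0$. We extend the homotopy to all $v^0$ and prove the theorem over this full range. If $h$ is affine or absent, the theorem also holds with $v^0=0$. For nonlinear $h$, the version with $v^0=0$ is false.

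Section 2 contains the whole proof. Section 3 justifies the correction and is not used in the proof. Section 4 concludes.

## 2 Homotopy Framework and Convergence Theory

### 2.1 Assumptions

For $x\in\Omega$, let

$$\mathcal N(x)=\Big\{\sum_{i\in I(x)}u_i\nabla g_i(x)+J_h(x)^Tv:\ u_i\ge0,\ v\in\mathbb R^s\Big\}.$$

An *initial point* and its *reference point* are

$$\omega^0=(x^0,w^0,u^0,v^0)\in\Lambda:=\Omega^0\times W^{++}\times\mathbb R^m_{++}\times\mathbb R^s,\qquad y=x^0+J_h(x^0)^Tv^0 .$$

The assumptions are:

- **(A)** $\Omega$ is nonempty and bounded, hence compact.
- **(B)** At every $x\in\Omega$, the gradients $\nabla g_i(x)$, $i\in I(x)$, and $\nabla h_j(x)$, $1\le j\le s$, are linearly independent.
- **(C)** If $x\in\Omega$ and $y\in x+\mathcal N(x)$, then $x=x^0$.

Condition (C) concerns the initial point. For $v^0=0$ it is the two-part cone avoidance condition of OYZB, written as one implication. By (B), $\Lambda$ is a $C^2$ manifold. "Almost all" refers to its surface measure.

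### 2.2 Homotopy Formulation

For $\omega=(x,w,u,v)$, define

$$H(\omega,t)=\begin{bmatrix}
(1-t)\big(J_f(x)^Tw+J_g(x)^Tu\big)+J_h(x)^Tv+t(x-y)\\
h(x)\\
Ug(x)-tU^0g(x^0)\\
(1-t)\big(1-\sum_iw_i\big)e-t\big(w^{3/2}-(w^0)^{3/2}\big)
\end{bmatrix}, \tag{3}$$

where $e=(1,\dots,1)^T$ and powers are taken componentwise. For $v^0=0$ we have $y=x^0$, and (3) is exactly the map of OYZB. For $v^0\ne0$, using $y$ in place of $x^0$ makes $(\omega^0,1)$ a zero. The zero set is

$$Z=\{(\omega,t)\in\Omega\times\mathbb R^{p+m}_+\times\mathbb R^s\times(0,1]:H(\omega,t)=0\}.$$

### 2.3 Initial and Terminal Systems

At $t=1$, the first block of (3) reads $y=x+J_h(x)^Tv$. Then (C) gives $x=x^0$, (B) gives $v=v^0$, and the last two blocks give $u=u^0$ and $w=w^0$. So $(\omega^0,1)$ is the only point of $Z$ with $t=1$.

At $t=0$, the equation $H=0$ is the KKT system (2).

### 2.4 Global Convergence Analysis

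We quote one standard consequence of the Arzelà–Ascoli theorem. Solutions of differential equations run forward from time $0$, and *maximal* means that they cannot be extended forward.

**Lemma 1** (Kamke; see Hartman 2002, Chapter II, Theorem 3.2). *Let continuous vector fields $V_k$ converge locally uniformly to $V$ on an open subset of a Euclidean space. Let $\gamma_k$ be maximal solutions of $\gamma_k'=V_k(\gamma_k)$ with a common starting point. Then there are a maximal solution $\gamma$ of $\gamma'=V(\gamma)$, defined on some $[0,b)$, and a subsequence with the following property. For each $\beta<b$, its members are eventually defined on $[0,\beta]$ and converge to $\gamma$ uniformly there.*

By the differential equations, the derivatives also converge uniformly on $[0,\beta]$.

We first solve the last two blocks of (3). Put $c_i=-u_i^0g_i(x^0)>0$, and write $z=(x,\nu)$, $z^0=(x^0,v^0)$ and $X=\Omega^0\times\mathbb R^s$. On the open set $O=\{g<0\}\times\mathbb R^s\times(0,\infty)$, define the $C^1$ map

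$$P(z,t)=x+J_h(x)^T\nu+(1-t)\Big(\frac1tJ_f(x)^Tw^0-\sum_ic_i\frac{\nabla g_i(x)}{g_i(x)}\Big).$$

Note that $P(z^0,1)=y$.

**Lemma 2** (Elimination). *The formulas*

$$w=w^0,\qquad u_i=-\frac{tc_i}{g_i(x)},\qquad v=t\nu \tag{4}$$

*identify $Z$ with the level set $L=\{(z,t)\in X\times(0,1]:P(z,t)=y\}$.*

*Proof.* Take a point of $Z$. Multiply the $i$th equation of the last block by $w_i-w_i^0$ and sum over $i$. Since $\sum_iw_i^0=1$, we get

$$(1-t)\Big(\sum_i(w_i-w_i^0)\Big)^2+t\sum_i(w_i-w_i^0)\big(w_i^{3/2}-(w_i^0)^{3/2}\big)=0 .$$

Every term is nonnegative, so $w=w^0$. The third block says $u_ig_i(x)=-tc_i<0$, which gives $x\in\Omega^0$ and the formula for $u$. The first block, divided by $t$, is now $P=y$. The converse follows by substitution. ∎

**Lemma 3** (Compactness). *Under (A)–(C), every sequence in $Z$ has a subsequence that converges either to a point of $Z$ or to a point $(\omega,0)$ with $\omega\in\Omega\times\mathbb R_+^{p+m}\times\mathbb R^s$ solving (2).*

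*Proof.* By (A), pass to a subsequence with $x^k\to x\in\Omega$ and $t_k\to t\in[0,1]$. By (4), $w^k=w^0$, and $u_i^k$ converges for $i\notin I(x)$. The first block of (3) then shows that

$$\sum_{i\in I(x)}(1-t_k)u_i^k\,\nabla g_i(x^k)+J_h(x^k)^Tv^k \tag{5}$$

converges. By (B), the gradients in (5) have linearly independent limits. Hence the coefficients $(1-t_k)u_i^k$ and $v^k$ converge.

If $t<1$, it follows that $u^k$ converges. If $t=1$, the limit of (5) is $y-x$, which therefore lies in $\mathcal N(x)$. Then $x=x^0$ by (C), so $I(x)$ is empty and again $u^k$ converges. In both cases the limit satisfies $H=0$. ∎

It remains to find a path in $L$. Put $G=(P,h):O\to\mathbb R^{n+s}$, and define a continuous vector field $V$ on $O$ by

$$V\cdot\xi=\det\begin{pmatrix}DG\\ \xi^T\end{pmatrix}\qquad(\xi\in\mathbb R^{n+s+1}).$$

The field is orthogonal to the rows of $DG$, so $P$ and $h$ are constant along its solutions. It depends on $(w^0,c)$ but not on $z^0$, so one field serves all starting points. Its $t$-component at $(z,1)$ is

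$$\Delta(z):=\det D_zG(z,1)=\det\begin{pmatrix}I_n+\sum_j\nu_j\nabla^2h_j(x)&J_h(x)^T\\ J_h(x)&0\end{pmatrix}.$$

For fixed $x\in\Omega^0$, this is a polynomial in $\nu$ with constant term $\det(-J_hJ_h^T)\ne0$. Thus $\Delta\ne0$ almost everywhere on $X$.

**Lemma 4** (Escape). *Assume (B). For almost all $\omega^0$ satisfying (C), one of the equations $\gamma'=\pm V(\gamma)$ has an injective solution $\gamma:[0,b)\to L$ that starts at $(z^0,1)$ and eventually stays outside each compact subset of $L$.*

*Proof.* Use $(z^0,w^0,c)$ as coordinates on $\Lambda$. This change of variables is a diffeomorphism, so it preserves null sets. We treat the initial points with $\Delta(z^0)<0$. For those with $\Delta(z^0)>0$, reverse all the vector fields.

Under (C), a solution from $(z^0,1)$ enters $\{t<1\}$ and stays there. Indeed, by Section 2.3 a first return to $t=1$ could occur only at $(z^0,1)$. It would have $t'\ge0$, whereas $t'=\Delta(z^0)<0$ at that point. In particular, the solution stays in $L$.

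Let $\mu$ be surface measure on $X$ divided by $\sqrt{\det J_hJ_h^T}$. When $s=0$, this is Lebesgue measure. Choose a continuous $\rho>0$ on $X\times(0,\infty)$ with $\int\rho\,d\mu\,dt=1$, and call $\int\rho(\gamma(\sigma))\,d\sigma$ the *cost* of a solution $\gamma$. We show that almost every start has a maximal solution of finite cost, and that finite cost forces escape.

*Step 1: the volume estimate.* Suppose that $P$ is $C^2$. This step uses nothing else about $P$. Then $V$ has a $C^1$ flow. Let $\Psi(z,\sigma)$ be the solution from $(z,1)$ at time $\sigma$. Differentiating $G(\Psi(z,\sigma))=G(z,1)$ gives

$$\begin{pmatrix}DG\\ V^T\end{pmatrix}D\Psi=\begin{pmatrix}D_zG(z,1)&0\\ *&|V|^2\end{pmatrix}.$$

The first factor has determinant $|V|^2$. If $\Delta(z)\ne0$, then $V\neq0$ along the solution by uniqueness, and so

$$\det D\Psi(z,\sigma)=\Delta(z).$$

Since $h\circ\Psi=h$, the derivative $D\Psi$ acts as the identity on the normal directions to $\{h=0\}$, once $Dh$ identifies them with $\mathbb R^s$. This identification scales volume by $\sqrt{\det J_hJ_h^T}$. Hence the restriction of $\Psi$ to $z\in X$ has Jacobian $|\Delta(z)|$ from $d\mu\,d\sigma$ to $d\mu\,dt$.

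For $z\in X$ with $\Delta(z)<0$, let $b(z)$ be the time at which the solution first returns to $t=1$ or ceases to exist. By continuous dependence, the set $\{(z,\sigma):\Delta(z)<0,\ 0<\sigma<b(z)\}$ is open in $X\times\mathbb R$. On this set $\Psi$ is injective, since flowing backward to the level $t=1$ recovers both $z$ and $\sigma$. Put

$$E(z)=|\Delta(z)|\int_0^{b(z)}\rho(\Psi(z,\sigma))\,d\sigma$$

when $\Delta(z)<0$, and $E(z)=0$ otherwise. The change of variables formula gives

$$\int_XE\,d\mu\le\int\rho\,d\mu\,dt=1. \tag{6}$$

For $C^3$ data this already gives finite cost almost everywhere, and Step 2 can be skipped.

*Step 2: $C^2$ data.* The map $P$ is affine in $(w^0,c)$, with $C^1$ coefficients. Cut off and mollify these coefficients to obtain smooth maps $P_k$ that converge to $P$ locally uniformly on $O$, together with their first derivatives. Keeping $h$ unchanged, define $V_k,\Delta_k,b_k,E_k$ from $P_k$. Each $E_k$ is lower semicontinuous in $(z,w^0,c)$ and satisfies (6). By the theorems of Fatou and Tonelli, $\liminf_kE_k(z^0)<\infty$ for almost all $\omega^0$.

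Fix such an $\omega^0$ with (C) and $\Delta(z^0)<0$. Along a subsequence, the costs of the solutions of $V_k$ from $(z^0,1)$, up to time $b_k(z^0)$, are bounded by a constant $C$. Lemma 1 gives a maximal limit solution $\gamma$ of $V$ on some $[0,b)$. As shown above, $\gamma$ has $t'(0)<0$ and $t<1$ at positive times. For any $\beta<b$, convergence in $C^1[0,\beta]$ therefore gives $b_k(z^0)>\beta$ for large $k$. Hence $\gamma$ has cost at most $C$.

By Lemma 1 with $V_k=V$, some maximal solution from $(z^0,1)$ has least cost. Take $\gamma$ to be this solution. It is injective, since cutting out a loop would lower its cost.

*Step 3: finite cost forces escape.* Let $K\subset L$ be compact, and let $K'$ be a compact neighborhood of $K$ in $O$. Since $V$ is bounded on $K'$, there is $\delta>0$ such that $\gamma$ exists and remains in $K'$ for time $\delta$ after each visit to $K$. The cost remaining at each visit is thus at least $\delta\min_{K'\cap\{h=0\}}\rho>0$. The remaining cost tends to $0$ as $\sigma\to b$, so the visits cease. ∎

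**Theorem 1.** *Let $f,g,h$ be $C^2$, and assume (A) and (B). For almost all $\omega^0\in\Omega^0\times W^{++}\times\mathbb R^m_{++}\times\mathbb R^s$ satisfying (C), the following hold.*

1. *The zero set $Z$ contains a bounded curve $\Gamma$, with an injective $C^1$ parametrization, that starts at $(\omega^0,1)$ and along which $t\to0$.*
2. *The set $T\times\{0\}$ of accumulation points of $\Gamma$ as $t\to0$ is nonempty. Every point of $T$ lies in $\Omega\times\mathbb R_+^{p+m}\times\mathbb R^s$ and solves the KKT system (2), with $w=w^0$.*
3. *If the data are $C^q$ with $q\ge3$, then the velocity never vanishes, and $\Gamma$ is an embedded $C^{q-1}$ curve.*

*If $h$ is affine or absent, the same holds with $v^0=0$ for almost all $(x^0,w^0,u^0)$ satisfying (C).*

*Proof.* Let $\Gamma$ be the image under (4) of the solution in Lemma 4. By Lemma 3, $Z$ is bounded and $Z\cap\{t\ge\varepsilon\}$ is compact for every $\varepsilon>0$. The curve eventually stays outside each of these sets, so $t\to0$. This proves part 1, and Lemmas 2 and 3 then give part 2.

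For $C^q$ data with $q\ge3$, the field $V$ is $C^{q-2}$. Its solutions are therefore $C^{q-1}$ and unique, so $\gamma$ never meets a zero of $V$. A proper injective immersion is an embedding, which proves part 3.

Finally, let $h$ be affine. Then (C) does not depend on $v^0$, and the substitution $v\mapsto v+tv^0$ removes $v^0$ from (3). So the exceptional set has the form $B\times\mathbb R^s$, and $B$ is null. ∎

## 3 The Role of the Initial Equality Multiplier

The rank computation in Lemma 5 of OYZB varies $x^0$ in all $n$ directions, although $x^0$ is confined to the $(n-s)$-dimensional manifold $\Omega^0$. In (3), $v^0$ supplies the missing $s$ directions. We show that using them requires no new assumption, and that they cannot be omitted.

**Proposition 1.** *Assume (A) and (B). If an initial point with $v^0=0$ satisfies (C), then so do all nearby points of $\Lambda$.*

*Proof.* Otherwise there are $z_k^0=(x_k^0,v_k^0)\to(x^0,0)$ in $X$ and $x_k\in\Omega\setminus\{x_k^0\}$ with $P(z_k^0,1)\in x_k+\mathcal N(x_k)$. Pass to a subsequence with $x_k\to x$. Eventually $I(x_k)\subset I(x)$, so by (B) the cone coefficients converge, and $x^0\in x+\mathcal N(x)$. Hence $x=x^0$.

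For large $k$ we thus have $x_k\in\Omega^0$ and $G(z_k^0,1)=G((x_k,\nu_k),1)$, with $\nu_k\to0$. But $\Delta(x^0,0)\ne0$, so $G(\cdot,1)$ is injective near $(x^0,0)$. This contradicts $x_k\ne x_k^0$. ∎

Under exactly the assumptions of OYZB, Theorem 1 therefore applies to almost every initial point near the chosen one.

**Example 1** (**Failure on an Open Set of Initial Points with $v^0=0$**). Let $\varphi$ be the convolution of $\max(|\tau|,2)$ with a smooth, even probability density supported in $[-1,1]$. Then $\varphi$ is smooth, even and convex, with $|\varphi'|\le1$. It equals $2$ on $[-1,1]$ and equals $|\tau|$ for $|\tau|\ge3$.

On $\mathbb R^4$, write $r=\sqrt{x_1^2+x_2^2}$ and $d=x_1-x_2$, and set

$$h=\big(x_3-\varphi(x_1),\ x_4-\varphi(x_2)\big),\qquad g=\big(r^2-81,\ \varphi(d)-3\big).$$

Let every objective equal

$$F=-x_1x_3-x_2x_4+\varepsilon\,\chi(r)\Big(d-\sin\frac1{8-r}\Big)^2,\qquad \chi(r)=\exp\Big(\frac{-1}{(r-7)(8-r)}\Big),$$

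where the last term of $F$ is taken to be $0$ unless $7<r<8$, and $\varepsilon>0$ is small. All the data are $C^\infty$. For $x\in\Omega$ and $a\in\mathbb R^2$, write

$$\hat a=\big(a_1,a_2,\varphi'(x_1)a_1,\varphi'(x_2)a_2\big)\in\ker J_h(x).$$

**Verification of the Assumptions.** The set $\Omega$ is a graph over $\{r\le9,\ |d|\le3\}$, so (A) holds. The active gradients of $g$ are nonzero multiples of $(x_1,x_2,0,0)$ and $(1,-1,0,0)$. These are parallel only if $x_1+x_2=0$, which forces $r<9$. The last two coordinates of $\nabla h_1$ and $\nabla h_2$ are $(1,0)$ and $(0,1)$. Hence (B) holds.

With $v^0=0$, condition (C) holds for *every* $x^0\in\Omega^0$. To see this, take $x\in\Omega\setminus\{x^0\}$ and put $a_j=x_j-x_j^0$ for $j=1,2$. By convexity, $\hat a\cdot\nabla g_i(x)\ge g_i(x)-g_i(x^0)>0$ for $i\in I(x)$. Thus $\hat a$ has nonnegative inner product with every vector of $\mathcal N(x)$. On the other hand,

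$$\hat a\cdot(x^0-x)=-\sum_{j=1}^2a_j^2\int_0^1\big(1+\varphi'(x_j)\varphi'(x_j^0+\tau a_j)\big)\,d\tau<0,$$

because each integrand is nonnegative and is positive at $\tau=1$. So $x^0-x\notin\mathcal N(x)$.

**Location of the KKT Points.** Take $a=(1,1)$. Then $\hat a\cdot\nabla g_2=0$, and on $\Omega$

$$\hat a\cdot\nabla(x_1x_3+x_2x_4)=\sum_{j=1}^2\big(\varphi(x_j)+x_j\varphi'(x_j)\big)\ge4 .$$

Fix $\varepsilon$ so small that $\hat a\cdot\nabla F<0$ on $\Omega$. Taking the inner product of the first equation of (2) with $\hat a$ gives $u_1(x_1+x_2)>0$. Thus every KKT point has $r=9$ and $x_1+x_2>0$.

**Obstruction to a Path.** Take $v^0=0$, any $w^0$ and $u^0$, and any $x^0\in\Omega^0$ with $x_1^0,x_2^0<-3$. Such points $x^0$ form an open subset of $\Omega^0$ containing $(-4,-4,4,4)$, and they have the form $(x_1^0,x_2^0,-x_1^0,-x_2^0)$.

Consider a point of $Z$ with $x_1+x_2>0$ and $7<r<8$. It has $t<1$ by Section 2.3. Since $(x_1+x_2)^2=2r^2-d^2>81$ and $|d|\le3$, we have $x_1,x_2>3$, so $x=(x_1,x_2,x_1,x_2)$.

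The vector $(x_2,-x_1,x_2,-x_1)$ lies in $\ker J_h(x)$ and is orthogonal to $x$, $x^0$, $\nabla r$ and $\nabla(x_1x_3+x_2x_4)$. Take its inner product with the first block of (3) and divide by $(1-t)(x_1+x_2)$. This gives

$$2\varepsilon\chi(r)\Big(d-\sin\frac1{8-r}\Big)+u_2\varphi'(d)=0 .$$

The second term vanishes for $|d|\le1$. For $|d|>1$, it is zero or has the sign of the first term, which is nonzero. Therefore

$$d=\sin\frac1{8-r}. \tag{7}$$

Now suppose that a continuous path in $Z$ starts at $(\omega^0,1)$ and accumulates at $t=0$. By Lemma 3 it accumulates at a KKT point, so it enters the closed set $\{x_1+x_2\ge0,\ r\ge8\}$. Just before its first entry, it has $x_1+x_2>0$, and $r$ tends to $8$ from below. By (7), $d$ then has no limit, which contradicts continuity.

So for this open set of initial points with $v^0=0$, the zero set contains no continuous path from $(\omega^0,1)$ to the level $t=0$.

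## 4 Conclusion and Future Work

The convergence theorem rests on three facts. The weights are constant and the inequality multipliers are explicit. The zero set is compact away from $t=0$. Trajectories from different starting points are disjoint and preserve volume, so almost none can be trapped.

With nonlinear equality constraints, the generic choice must include $v^0$. For data that are only $C^2$, our path is injective and continuously differentiable, but we do not claim that its velocity is everywhere nonzero. Whether a path with nonzero velocity exists from almost every start in that case is not settled here or by the argument of OYZB.
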